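\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Singular value gaps]{Singular value gaps and the finite section method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brown showed that suitable finite sections of a quasidiagonal operator
recover its least square solutions, condition numbers, pseudospectra and
singular values. We study singular values without quasidiagonality.
For every bounded operator $T$ on a separable Hilbert space, and any one
gap in the essential spectrum of $|T|$, there is an orthonormal basis in
which the singular values of the $n\times n$ sections converge inside
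that gap. If the gap begins at zero, the pseudospectra converge in the
same basis. Every operator with closed range has a basis in which the
Moore--Penrose inverses of the sections converge strongly, and their
norms converge, without regularization. For a gap away from zero we give
an operator whose singular values and pseudospectra cannot both
converge. Whether one basis can serve all gaps at once is left open.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper continues Brown's study \cite{brown} of finite sections
chosen to fit a given operator. His main results, Theorems 3.3--3.5 of
\cite{brown}, assume that the operator is quasidiagonal. We ask what
survives for an arbitrary operator, and we concentrate on the
conclusions which involve singular values.

Let $H$ be a separable, infinite dimensional, complex Hilbert space and
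let $T\in B(H)$. A {\em filtration} is an increasing sequence of finite
rank orthogonal projections $P_n$ tending strongly to the identity. The
corresponding {\em finite sections} are $T_n=P_nTP_n$. The operator is
{\em quasidiagonal} if some filtration satisfies $\|[T,P_n]\|\to0$.
Brown proved that along such a filtration the solutions of linear
equations, the regularized least square solutions, the ordinary and
generalized condition numbers, the pseudospectra and the singular values
all have the correct limits. The hypothesis is restrictive: it fails as
soon as some $T-\lambda$ has non-zero Fredholm index, and it can fail
when all indices vanish.

The closest later work that we know is due to Pal and Yakubovich. They
extended the convergence of resolvent norms, and hence of pseudospectra,
to the case where $T$ or $T^*$ is quasitriangular
\cite[Corollary 3.6]{PY}. For general $T$ they obtained it from finite
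sections of a larger operator \cite[Theorem 3.8]{PY}. These results
concern only the {\em smallest} singular value of $T_n-\lambda$. Least
square problems are governed by the smallest {\em non-zero} singular
value, and truncated singular value decompositions by gaps further up.
For Toeplitz operators in the canonical basis such questions are well
understood, and convergence can fail (see \cite{HH}, \cite{HRS}). One
can also give up square sections in favor of rectangular ones, as in
\cite{hansen}. Here the sections remain square and we choose the basis.

Our main result, Theorem \ref{thm:main}, applies to every $T\in B(H)$.
Given one interval $(\alpha,\beta)\subset(0,\infty)$ which misses the
essential spectrum of $|T|$, it provides an orthonormal basis in which
the singular values of $T_n$ in $(\alpha,\beta)$ converge to those of
$T$, with the correct multiplicities and singular subspaces. When
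$\alpha=0$ the pseudospectra converge as well. Consequently every
operator has a single basis in which all conclusions of
\cite[Theorems 3.3, 3.4 and 3.5(1),(2)]{brown} hold. In this basis the
least square problems need no regularization, and $P_n$ has rank
exactly $n$.

The restriction $\alpha=0$ cannot be removed from the statement about
pseudospectra. Theorem \ref{thm:counter} gives an operator with two
singular values for which convergence of the pseudospectra forces
spurious singular values between them. Thus the whole of
\cite[Theorem 3.5]{brown} does not extend to all operators, or even to
those for which both $T$ and $T^*$ are quasitriangular. One question
remains undecided: we do not know whether, ignoring pseudospectra, one
basis can always serve all gaps at once. We also point out that our
bases are obtained by an existence argument and not by an algorithm.

Section 2 collects definitions and the known theorems that we use.
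Section 3 contains the key estimate. It converts a pair of almost
invariant subspaces for one corner of $T$ into finite sections of $T$
which respect a gap, with an error quadratic in the failure of
invariance. A variant of a theorem of Herrero \cite{herrero} shows that
such subspaces always exist. The existence theorems are proved in
Section 4, and the counterexample occupies Section 5.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, definitions and known results}

We write $P_M$ for the orthogonal projection onto a closed subspace $M$.
An orthonormal basis determines the filtration in which $P_n$ projects
onto the span of the first $n$ vectors. When discussing spectra and
inverses we regard $T_n$ as a matrix acting on $P_nH$. When taking
operator limits we extend it by zero to $H$. Convergence of compact sets
is in the Hausdorff metric, and $\sigma_e$ denotes the essential
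spectrum.

\begin{defn} Let $T\in B(H)$ and $|T|=(T^*T)^{1/2}$.
\begin{enumerate}
\item Put $\nu(T)=\|T^{-1}\|^{-1}$, with $\nu(T)=0$ if $T$ is not
invertible. The {\em $\varepsilon$-pseudospectrum} is
$\sigma^{(\varepsilon)}(T)=\{\lambda:\nu(T-\lambda)\le\varepsilon\}$.

\item The set of {\em singular values} is
$\sigma_2(T)=\sigma(|T|)\cup\sigma(|T^*|)$. This is the set used in
\cite{brown}, with $0$ adjoined exactly when $T$ is not invertible. The
singular values of a finite rank operator are listed as
$s_1\ge s_2\ge\cdots$.

\item For $T\ne0$ put $\gamma(T)=\inf(\sigma_2(T)\setminus\{0\})$. The
range of $T$ is closed if and only if $\gamma(T)>0$. In that case the
{\em Moore--Penrose inverse} $T^+$ has norm $1/\gamma(T)$, the
{\em least square solution} of $Tx=y$ is $T^+y$, and the
{\em generalized condition number} is $\|T\|\|T^+\|$.

\item Let $0\le\alpha<\beta<\infty$. We call $(\alpha,\beta)$ a
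{\em gap} for $T$ if it is disjoint from $\sigma(|T|)$, and an
{\em essential gap} if it is disjoint from $\sigma_e(|T|)$.
\end{enumerate}
\end{defn}

\begin{defn} Let $(T_n)$ be the finite sections along a filtration.
\begin{enumerate}
\item They are {\em stable} if $\liminf\nu(T_n)>0$. They are
{\em applicable} if $T_n$ is eventually invertible and $T_n^{-1}P_ny$
converges to a solution of $Tx=y$ for each $y$. By Polski's theorem
\cite[Theorem 1.4]{HRS}, this happens exactly when $T$ is invertible and
the sections are stable.

\item The {\em regularization} $(T_n)_\varepsilon$ is obtained by
replacing with zero the singular values of $T_n$ which are at most
$\varepsilon$. The sections are {\em stably regularizable} if
$\|(T_n)_\varepsilon-T_n\|\to0$ for some $\varepsilon>0$. (The bound
$\|(T_n)_\varepsilon^+\|\le1/\varepsilon$ is automatic.)

\item A number outside $\sigma_2(T)$ is {\em spurious} if it is a limit
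of singular values of $T_n$ along a subsequence.
\end{enumerate}
\end{defn}

The following facts are standard (cf.\ \cite{HRS}). We include the short
proofs.

\begin{lem}\label{lem:standard}
For every $T\in B(H)$ and every filtration:
\begin{enumerate}
\item $\limsup\nu(T_n-\lambda)\le\nu(T-\lambda)$ for all $\lambda$.
\item $\operatorname{dist}(s,\sigma_2(T_n))\to0$ for all
$s\in\sigma_2(T)$.
\item If $\nu(T_n-\lambda)\to\nu(T-\lambda)$ for all $\lambda$, then
$\sigma^{(\varepsilon)}(T_n)\to\sigma^{(\varepsilon)}(T)$ for all
$\varepsilon>0$.
\item If $T-S$ is compact and $g$ is continuous on $[0,\infty)$, then
\[
g(|T_n|)-g(|S_n|)\to g(|T|)-g(|S|)\quad\text{in norm.}
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $T_n\to T$ and $T_n^*\to T^*$ strongly. This gives (1), since
$\nu(T)$ is the infimum of $\min\{\|Tx\|,\|T^*x\|\}$ over unit vectors.
It also gives $g(|T_n|)\to g(|T|)$ strongly, whence (2) for $s>0$. The
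case $s=0$ follows from (1).

In (3) the functions are $1$-Lipschitz in $\lambda$, so they converge
uniformly on the disc $|\lambda|\le\|T\|+\varepsilon$, which contains
all the sets involved. It remains to note that
$\{\lambda:\nu(T-\lambda)<\varepsilon\}$ is dense in
$\sigma^{(\varepsilon)}(T)$. This holds because the resolvent norm of a
bounded Hilbert space operator is subharmonic and is not constant on any
open set (see \cite{sharg}).

For (4) put $a_n=T_n^*T_n$ and $b_n=S_n^*S_n$. These self-adjoint
operators converge strongly, and $a_n-b_n$ converges in norm to the
compact operator $T^*T-S^*S$. Hence
$a_n^k-b_n^k=\sum_{i<k}a_n^i(a_n-b_n)b_n^{k-1-i}$ converges in norm for
each $k$. Now approximate $g(\sqrt{x})$ by polynomials.
\end{proof}

An operator $A$ is {\em semi-Fredholm} if it has closed range and
$\ker A$ or $\ker A^*$ is finite dimensional. Its index
$\dim\ker A-\dim\ker A^*$ may be infinite. An operator is
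{\em quasitriangular} if $\|(I-P_n)AP_n\|\to0$ for some filtration.

\begin{thm}\label{thm:known}
Let $A\in B(H)$.
\begin{enumerate}
\item (Apostol--Foia\c{s}--Voiculescu \cite{AFV}) $A$ is quasitriangular
if and only if $A-\lambda$ has non-negative index whenever it is
semi-Fredholm.
\item (Halmos \cite{halmos}) A quasitriangular operator is a compact
perturbation of an operator which is upper triangular in some
orthonormal basis $f_1,f_2,\dots$.
\item (Berg \cite{berg}) If $A$ is normal, it is a compact perturbation
of a diagonal operator whose entries lie in $\sigma(A)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rosenberg}(Rosenberg \cite{rosenberg})
Let $G$ be a countable group, and represent $C_r^*(G)$ faithfully and
unitally on $H$. If some sequence of finite rank projections tends
strongly to $I$ and asymptotically commutes with every element of
$C_r^*(G)$, then $G$ is amenable.
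\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost Invariant Subspaces and Rates of Convergence}

Let $(\alpha,\beta)$ be a gap for $S\in B(H)$, and let $E$ be the
spectral projection of $|S|$ for $[\beta,\infty)$. Then $S$ is bounded
below by $\beta$ on $EH$, we have $\|S(I-E)\|\le\alpha$, and the ranges
of $SE$ and $S(I-E)$ are orthogonal.

We want a section of $S$ which has $r$ singular values at or above
roughly $\beta$, while the same section of $SE$ has rank only $r$. There
is then no room for a further singular value above $\alpha$. To arrange
this, take projections $Q\le R\le E$ such that $R-Q$ has finite rank
$r\ge1$, and put
\[
\theta=\beta^{-1}\max\{\|(E-Q)SQ\|,\ \|(E-R)SR\|\}.
\]
Thus $\theta$ measures how far $QH$ and $RH$ are from being invariant
under the corner $ESE$. Define closed subspaces
\[
X=(R-Q)H,\quad U=(E-R)H,\quad V=SQH,\quad Y=SRH\ominus V,
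\]
and let $L=(U+V)^\perp$. Both $X$ and $Y$ have dimension $r$. We call a
finite dimensional subspace $M$ {\em admissible} for $(Q,R)$ if
\[
P_L(X+Y)\subset M\subset L.
\]

The existence theorems all rest on the next lemma.

\begin{lem}\label{lem:key}
Suppose that $\theta<1$ and that $P$ is the projection onto an
admissible subspace. Then:
\begin{enumerate}
\item $\|(I-P_L)h\|\le(1-\theta^2)^{-1/2}(\|P_Uh\|+\|P_Vh\|)$ for all
$h\in H$.
\item $\|(I-P)P_X\|\le\theta$ and $\|(I-P)P_Y\|\le\theta$.
\item $s_{r+1}(PSP)\le\alpha$ and $s_r(PSP)\ge\beta(1-3\theta^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $X\oplus U=(E-Q)H$ and $V\oplus Y=SRH$. Since $S$ is bounded
below by $\beta$ on $EH$, the definition of $\theta$ gives
\begin{equation}\label{eq:angles}
\|P_{X\oplus U}P_V\|\le\theta,\qquad\|P_{V\oplus Y}P_U\|\le\theta.
\end{equation}
Let $w=u+v$ with $u\in U$ and $v\in V$. Such vectors are dense in
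$L^\perp$. By \eqref{eq:angles}, both $\|u\|$ and $\|v\|$ are at most
$(1-\theta^2)^{-1/2}\|w\|$. Estimating $\langle h,w\rangle$ gives (1).

Next, $\|P_Xw\|=\|P_Xv\|\le\theta\|v\|$, whereas
\[
\|(I-P_X)w\|\ge\|(I-P_{X\oplus U})v\|\ge(1-\theta^2)^{1/2}\|v\|.
\]
Together these give $\|P_Xw\|\le\theta\|w\|$, so
$\|(I-P_L)P_X\|\le\theta$. Admissibility implies $PP_X=P_LP_X$, which
proves the first half of (2). The second half follows by exchanging
$(X,U,V)$ with $(Y,V,U)$.

If $h\in L$ then $Eh=Qh+P_Xh$. Moreover $SQh\in V$,
$SP_Xh\in V\oplus Y$, and $P$ annihilates $V$. Therefore
\begin{equation}\label{eq:rank}
PSEP=PP_YSP_XP.
\end{equation}
This operator has rank at most $r$ and lies within $\alpha$ of $PSP$.
Hence $s_{r+1}(PSP)\le\alpha$.

For $x\in X$ we have
\[
\|P_YSx\|=\inf_{q\in QH}\|S(x-q)\|\ge\beta\|x\|.
\]
Write $S_-=S(I-E)$. Since $S_-P_X=0$ and $P_YS_-=0$, equation
\eqref{eq:rank} yields
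\begin{align*}
P_Y(PSP)P_X={}&(P_YPP_Y)(P_YSP_X)(P_XPP_X)\\
&+P_Y(I-P)S_-(I-P)P_X.
\end{align*}
By (2), the first term is bounded below on $X$ by
$\beta(1-\theta^2)^2$, and the second has norm at most
$\alpha\theta^2$. As $\dim X=r$, we obtain
$s_r(PSP)\ge\beta(1-\theta^2)^2-\alpha\theta^2\ge\beta(1-3\theta^2)$.
\end{proof}

\begin{rem}
The number $\theta$ takes the place of the commutator norm in
\cite[Section 4]{brown}. There is no error at the lower end of the gap,
and the error at the upper end is quadratic. The projection $P$ need not
come close to commuting with $S$ or with $E$.
\end{rem}

To apply the lemma we need $Q\to0$, $R\to E$ and $\theta\to0$. If $Q$
were required to have finite rank, the Fredholm index would obstruct
this. The obstruction disappears for bases indexed by $\mathbb Z$. Part
(1) below is a special case of Herrero's work on compact perturbations
of nest algebras \cite{herrero}. We also need part (2), so we give a
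proof. Its device of inserting a normal corner and splitting that corner
in two is familiar from the theory of approximation of Hilbert space
operators (cf.\ \cite{herrero:book}).

\begin{prop}\label{prop:nest}
Let $A$ be a bounded operator on a separable, infinite dimensional
Hilbert space $\mathcal E$. There is an orthonormal basis
$(f_j)_{j\in\mathbb Z}$ such that the projections $Q_k$ onto the closed
spans of $\{f_j:j\le k\}$ satisfy the following:
\begin{enumerate}
\item Each $(I-Q_k)AQ_k$ is compact, and its norm tends to zero as
$|k|\to\infty$.
\item If $A-\lambda$ is Fredholm of index zero, then so is its
compression to each $Q_k\mathcal E$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Gamma$ be the non-empty compact set of those $\lambda$ for which
$A-\lambda$ is not semi-Fredholm. Let $\Lambda$ be the union of $\Gamma$
with the set where the index of $A-\lambda$ is positive. The index is
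locally constant, so $\Lambda$ is compact and
$\partial\Lambda\subset\Gamma$.

Choose a dense sequence $(\lambda_i)_{i\ge1}$ in $\Lambda$ in which each
term is repeated infinitely often. By the maximum principle and the
Hahn--Banach theorem, there are probability measures $\mu_i$ on
$\partial\Lambda$ with $\int f\,d\mu_i=f(\lambda_i)$ for all rational
$f$ with poles off $\Lambda$. Let $\mathcal R_i$ be the closure of these
functions in $L^2(\mu_i)$. Fix $\lambda_0\in\partial\Lambda$, and let
$Z$ be the direct sum of $\lambda_0I$ on $\ell^2$ and of multiplication
by $z$ on each $L^2(\mu_i)$. Then $Z$ is normal and
$\sigma(Z)\subset\Gamma$.

The subspace $\mathcal R=\bigoplus\mathcal R_i$ is invariant under $Z$.
Let $Z_+$ and $Z_-$ be the compressions of $Z$ to $\mathcal R$ and
$\mathcal R^\perp$, both of which are infinite dimensional. We record
three facts.
\begin{enumerate}
\item[(a)] $Z_--\lambda$ is invertible for $\lambda\notin\Lambda$,
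because $\mathcal R$ is also invariant under $(Z-\lambda)^{-1}$.
\item[(b)] $Z_-$ is quasitriangular. Indeed $Z_-^*$ is a restriction of
the normal operator $Z^*$, so
$\ker(Z_--\lambda)^*\subset\ker(Z_--\lambda)$ for all $\lambda$, and
Theorem \ref{thm:known}(1) applies.
\item[(c)] For each $\lambda\in\Lambda$, the operator $(Z_+-\lambda)^*$
tends to zero on some orthonormal sequence. This is because the constant
function $1\in\mathcal R_i$ is an eigenvector of $Z_+^*$ with eigenvalue
$\bar\lambda_i$.
\end{enumerate}

By Theorem \ref{thm:known}(3), $Z$ is a compact perturbation of a
diagonal operator with entries $\zeta_j\in\Gamma$. No $(A-\zeta_j)^*$ is
bounded below on a closed subspace of finite codimension. We can
therefore choose orthonormal vectors $h_j\in\mathcal E$ with
$\|(A-\zeta_j)^*h_j\|\le2^{-j}$. Identifying their closed span with the
space on which $Z$ acts, we get
\[
A=\begin{pmatrix}*&*&*\\0&Z_+&*\\0&0&Z_-\end{pmatrix}+\text{compact}.
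\]
Let $B$ be the compression of $A$ to the sum of the first two summands.
If $\lambda\notin\Lambda$, then (a) shows that $B-\lambda$ is
semi-Fredholm with the same index as $A-\lambda$, and this index is at
most zero. If $\lambda\in\Lambda$, then (c) shows that $(B-\lambda)^*$
tends to zero on an orthonormal sequence. In that case $B-\lambda$
either is not semi-Fredholm or has index $-\infty$. Hence $B^*$ is
quasitriangular.

Apply Theorem \ref{thm:known}(2) to $B^*$ and to $Z_-$, and call the
resulting bases $f_0,f_{-1},\dots$ and $f_1,f_2,\dots$. There is then a
compact $K$ such that $A-K$ leaves every $Q_k\mathcal E$ invariant. Thus
$(I-Q_k)AQ_k=(I-Q_k)KQ_k$, which gives (1). If $A-\lambda$ is Fredholm
of index zero then $\lambda\notin\Lambda$, so $B-\lambda$ has index
zero. Since $Q_k-Q_0$ has finite rank, (2) follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
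\section{Existence Results}

\begin{thm}\label{thm:main}(Singular Values)
Let $T\in B(H)$ be arbitrary and let $(\alpha,\beta)$ be an essential
gap for $T$. There is an orthonormal basis of $H$, depending on $T$ and
on the gap, whose $n\times n$ sections satisfy the following:
\begin{enumerate}
\item For every continuous $g$ vanishing outside $(\alpha,\beta)$,
\[
\|g(|T_n|)-g(|T|)\|\to0.
\]
In particular, no point of $(\alpha,\beta)$ is spurious. Each singular
value of $T$ in $(\alpha,\beta)$ is approximated with the correct
multiplicity, and the corresponding spectral projections converge in
norm.

\item If $(\alpha,\beta)$ is a gap for $T$, there are $\beta_n\to\beta$
such that $T_n$ has no singular value $s$ with $\alpha<s<\beta_n$.

\item If $\alpha=0$, then $\nu(T_n-\lambda)\to\nu(T-\lambda)$ for every
$\lambda\in\mathbb C$, and
$\sigma^{(\varepsilon)}(T_n)\to\sigma^{(\varepsilon)}(T)$ for every
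$\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T=W|T|$ be the polar decomposition. Let $f$ send each point of
$(\alpha,\beta)$ to a nearest endpoint and fix all other points. Put
$S=Wf(|T|)$. The spectral projection of $|T|$ for a compact subinterval
of $(\alpha,\beta)$ has finite rank, so $T-S$ is compact. The interval
$(\alpha,\beta)$ is a gap for $S$, and $S=T$ in the situation of (2).

For (1) and (2) it suffices to find a basis in which the sections of $S$
satisfy (2). Indeed, we then have $\|g(|S_n|)\|\to0$ and $g(|S|)=0$, so
Lemma \ref{lem:standard}(4) gives the limit in (1). Applying it to
functions supported off $\sigma(|T|)$ excludes spurious points. Now let
$g$ equal $1$ near a singular value $s\in(\alpha,\beta)$ and have small
support. Then $g(|T_n|)$ is eventually a projection, and it converges in
norm to the eigenprojection for $s$. This gives the rest of (1).

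Let $E$ be the spectral projection of $|S|$ for $[\beta,\infty)$. If $E$
has finite rank $r$, any basis will do. We have $s_{r+1}(S_n)\le\alpha$,
and if $r\ge1$ then $\liminf s_r(S_n)\ge\beta$ because $S_nE\to SE$ in
norm. If also $\alpha=0$, then $T$ is compact and
$\|(I-P_n)TP_n\|\to0$. This gives
$\liminf\nu(T_n-\lambda)\ge\nu(T-\lambda)$, and (3) follows from Lemma
\ref{lem:standard}. From now on $E$ has infinite rank.

\smallskip
{\em Construction of the basis.}
Apply Proposition \ref{prop:nest} to the operator $A=ESE$ on $EH$. For
$r\ge1$ consider the pair
\[
(Q,R)=(Q_{-\lfloor r/2\rfloor},\,Q_{\lceil r/2\rceil}).
\]
We attach the subscript $r$ to the objects of Section 3 associated with
this pair, and call its admissible subspaces $r$-admissible. Then
$\theta_r\to0$, and we consider only $r\ge r_0$, where $r_0$ is so large
that all these $\theta_r$ are less than $1$.

The space $L_r$ consists of the vectors orthogonal to $f_j$ for
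$j>\lceil r/2\rceil$ and to $Sf_j$ for $j\le-\lfloor r/2\rfloor$.
Passing from $r$ to $r+1$ removes one of these conditions, so
\begin{equation}\label{eq:onestep}
L_r\subset L_{r+1},\qquad\dim(L_{r+1}/L_r)\le1.
\end{equation}
The spaces $U_r$ decrease to $\{0\}$. So do the spaces $V_r$, because
$S$ is bounded below on $EH$. By Lemma \ref{lem:key}(1),
$P_{L_r}\to I$ strongly.

Let $(h_i)$ be dense in $H$. Starting from $M_{r_0-1}=\{0\}$, define
\[
M_r=M_{r-1}+P_{L_r}\bigl(X_r+Y_r+\operatorname{span}\{h_1,\dots,h_r\}\bigr).
\]
These spaces increase, their union is dense, and $M_r$ is
$r$-admissible. Every subspace between $M_r$ and $M_{r+1}\cap L_r$ is
also $r$-admissible. By \eqref{eq:onestep}, $M_{r+1}\cap L_r$ has
codimension at most one in $M_{r+1}$. We can therefore refine the chain
$(M_r)$ to one whose dimensions increase by one at each step, and all of
whose members from $M_{r_0}$ on are admissible. This gives an
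orthonormal basis such that, for large $n$, the space $P_nH$ is
$r(n)$-admissible with $r(n)\to\infty$. By Lemma \ref{lem:key}(3), the
sections of $S$ satisfy (2) with $\beta_n=\beta(1-3\theta_{r(n)}^2)$ for
large $n$.

\smallskip
{\em Proof of (3).}
Suppose that $\alpha=0$, so that $S=SE$. Write $P=P_n$, and let $Q$,
$V$, $Y$, $\theta$ correspond to $r(n)$. Note that $PP_V=0$. The range
of $SP$ lies in $V\oplus Y$, so Lemma \ref{lem:key}(2) gives
$\|(I-P_V-P)SP\|\le\theta\|S\|$. For $q\in QH$ we have
\begin{equation}\label{eq:intertwine}
S(Sq)=SAq=S(QAq)+S(E-Q)Aq,
\end{equation}
and hence $\|(I-P_V)SP_V\|\le\theta\|S\|$. The projections $P_V$ and
$I-P_V-P$ tend strongly to zero and $T-S$ is compact. It follows that
\[
\eta_n=\max\{\|(I-P_V)TP_V\|,\ \|(I-P_V-P)TP\|\}\to0.
\]

Fix $\lambda\notin\sigma(T)$ and put $c=\nu(T-\lambda)>0$. The operator
$S-\lambda$ is Fredholm of index zero, and on $EH\oplus\ker S$ it has
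the form
\[
S-\lambda=\begin{pmatrix}A-\lambda&0\\ {*}&-\lambda\end{pmatrix}.
\]
Either $\lambda\ne0$ or $\ker S$ is finite dimensional. In both cases
$A-\lambda$ is Fredholm of index zero. By Proposition
\ref{prop:nest}(2), so is its compression to $QH$.

Let $C$ be the compression of $T-\lambda$ to $V$. The map $S:QH\to V$ is
invertible, and $(E-Q)AQ$ and $T-S$ are compact. Thus
\eqref{eq:intertwine} shows that $C$ is similar to a compact
perturbation of the compression of $A-\lambda$ to $QH$. Hence $C$ has
index zero. It is also bounded below by $c-\eta_n$. For large $n$ it is
therefore invertible, with $\|C^{-1}\|\le2/c$.

Given a unit vector $x\in PH$, put $v=-C^{-1}P_VTx\in V$. Then
$\|v\|\le2\|T\|/c$ and $P_V(T-\lambda)(x+v)=0$, so
\[
(T-\lambda)(x+v)=(T_n-\lambda)x+(I-P_V-P)Tx+(I-P_V)Tv.
\]
The left side has norm at least $c\|x+v\|\ge c$. Consequently
\[
\nu(T_n-\lambda)\ge c-\eta_n(1+2\|T\|/c).
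\]
Thus $\liminf\nu(T_n-\lambda)\ge\nu(T-\lambda)$, an inequality which is
trivial for $\lambda\in\sigma(T)$. Parts (1) and (3) of Lemma
\ref{lem:standard} complete the proof.
\end{proof}

We can now remove quasidiagonality from the existence statements in
\cite[Theorems 3.3, 3.4 and 3.5(1),(2)]{brown}, using one basis for all
of them.

\begin{thm}\label{thm:equations}(Operator Equations and Condition Numbers)
Every non-zero $T\in B(H)$ has an orthonormal basis in which all of the
following hold:
\begin{enumerate}
\item The sections are stably regularizable if and only if $T$ has
closed range.

\item If $T$ has closed range, then $T_n^+P_ny\to T^+y$ for every
$y\in H$, and $\|T_n\|\|T_n^+\|\to\|T\|\|T^+\|$. Moreover, for each
$0<\varepsilon<\gamma(T)$ we have $(T_n)_\varepsilon=T_n$ for all large
$n$.

\item Stability, applicability and invertibility of $T$ are equivalent.
Also $\|T_n\|\to\|T\|$ and $\|T_n^{-1}\|\to\|T^{-1}\|$, where the
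inverse of a non-invertible operator is assigned infinite norm.

\item $\sigma^{(\varepsilon)}(T_n)\to\sigma^{(\varepsilon)}(T)$ for
every $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
If $T$ has closed range, apply Theorem \ref{thm:main} with the gap
$(0,\gamma(T))$. Otherwise apply it to an invertible translate
$T-\lambda_0$ with the gap $(0,\nu(T-\lambda_0))$. In both cases
$\nu(T_n-\lambda)\to\nu(T-\lambda)$ for all $\lambda$. Since
$\|T_n\|\to\|T\|$ along any filtration, (3) and (4) follow from Polski's
theorem and Lemma \ref{lem:standard}(3).

Suppose the range is closed. By Theorem \ref{thm:main}(2), every
non-zero singular value of $T_n$ is at least $\beta_n$, where
$\beta_n\to\gamma(T)$. This proves the last assertion of (2), and hence
stable regularizability. It also gives $\limsup\|T_n^+\|\le\|T^+\|$.
Choose a continuous $g$ with $g(x)=1/x$ for $x\ge\gamma(T)^2/4$. For
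large $n$ we have $T_n^+=g(T_n^*T_n)T_n^*$, and this converges strongly
to $g(T^*T)T^*=T^+$. In particular $\liminf\|T_n^+\|\ge\|T^+\|$, which
finishes (2).

Finally, suppose that $\|(T_n)_\varepsilon-T_n\|\to0$. Then no point of
$(0,\varepsilon)$ is a limit of singular values of $T_n$. By Lemma
\ref{lem:standard}(2) we get $\gamma(T)\ge\varepsilon$, so the range is
closed.
\end{proof}

When there is only one gap to protect, we recover the full set of
singular values.

\begin{cor}
If $\sigma_e(|T|)\cup\{0\}$ has at most two connected components, then
there is an orthonormal basis in which $\sigma_2(T_n)\to\sigma_2(T)$.
\end{cor}

\begin{proof}
If there are two components, apply Theorem \ref{thm:main} to the
interval between them. Otherwise take any basis. By Lemma
\ref{lem:standard}(2) we need only exclude spurious points, and the
theorem does so between the components. Put $b=\max\sigma_e(|T|)$. Then
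$T$ is a compact perturbation of an operator of norm at most $b$, so
Lemma \ref{lem:standard}(4) excludes spurious points above $b$. If
$0\notin\sigma_2(T)$, then $\{0\}$ is one of the two components. In that
case $\alpha=0$, and Theorem \ref{thm:main}(3) shows that $0$ is not
spurious.
\end{proof}

The corollary applies, for example, to all compact perturbations of
partial isometries and to all Toeplitz operators with continuous scalar
symbols, whatever their indices.

Control of the ranks of the projections is one of the questions raised
in \cite[Section 7]{brown}. Because Theorem \ref{thm:main} holds for
every operator, compactness gives a bound which is independent of the
operator, although it is not explicit. The statement has content even
for finite matrices.

\begin{prop}(Ranks)
For every $k\in\mathbb N$ and $\varepsilon>0$ there is an integer
$N(k,\varepsilon)$ with the following property. Let $T$ be a contraction
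on a Hilbert space of any dimension, let $(\alpha,\beta)\subset(0,1)$ be
a gap for $T$, and let $F$ be a $k$-dimensional subspace. Then there is
a subspace $M\supset F$ with $\dim M\le N(k,\varepsilon)$ such that the
compression of $T$ to $M$ has no singular value $s$ with
$\alpha+\varepsilon<s<\beta-\varepsilon$.
\end{prop}

\begin{proof}
Otherwise, for each $j$ there are data $T^{(j)}$, $H_j$, $\alpha_j$,
$\beta_j$, $F_j$ for which no subspace of dimension at most $j$ works.
For $j\ge k$ this forces $\dim H_j>j$ and
$\beta_j-\alpha_j>2\varepsilon$. Take ultraproducts along a free
ultrafilter $\omega$. We obtain a contraction $T$, a $k$-dimensional
subspace $F$ and limits $\alpha<\beta$. Continuous functional calculus
commutes with ultraproducts, so $(\alpha,\beta)$ is a gap for $T$.

Put $\eta=\varepsilon/7$. Apply Theorem \ref{thm:main}(2) on a
separable, infinite dimensional reducing subspace containing $F$. This
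gives a subspace $M$ of some finite dimension $n$ with
$\|(I-P_M)P_F\|<\eta$, such that the compression to $M$ has no singular
value in $(\alpha,\beta-\eta)$.

Lift an orthonormal basis of $M$ and orthonormalize the lifts. For
$\omega$-almost all $j$ we get an $n$-dimensional $M_j\subset H_j$ with
$\|(I-P_{M_j})P_{F_j}\|<\eta$, such that the compression of $T^{(j)}$
has no singular value in $(\alpha_j+2\eta,\beta_j-2\eta)$. The
projections onto $P_{M_j}F_j$ and $F_j$ are within $\eta$ of each other.
Hence a unitary within $2\eta$ of $I$ carries the first space onto the
second. It carries $M_j$ to a subspace containing $F_j$, and changes the
singular values of the compression by at most $4\eta$. For $j\ge n$ this
is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Pseudospectra and Gaps Away from Zero}

In this last section we show that part (3) of Theorem \ref{thm:main} can
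fail for every choice of basis when $\alpha>0$.

Let $G=\mathbb Z_2*\mathbb Z_3$, a non-amenable group. On $\ell^2(G)$
let $u$ be $i$ times left translation by the generator of order two, and
let $v$ be left translation by a generator of order three. For $t>0$
define an operator on $H=\ell^2(G)\oplus\ell^2(G)$ by
\[
T=D+tN,\qquad
D=\begin{pmatrix}2u&0\\0&v\end{pmatrix},\qquad
N=\begin{pmatrix}0&I\\0&0\end{pmatrix}.
\]
It is annihilated by $p(z)=(z^2+4)(z^3-1)$. Its spectrum is therefore
finite, and both $T$ and $T^*$ are quasitriangular by Theorem
\ref{thm:known}(1). The factorization
\[
T=\begin{pmatrix}I&0\\0&v\end{pmatrix}
\begin{pmatrix}2&t\\0&1\end{pmatrix}
\begin{pmatrix}u&0\\0&I\end{pmatrix}
\]
shows that $\sigma_2(T)=\{\alpha,\beta\}$, where $\alpha^2<\beta^2$ are
the roots of $x^2-(5+t^2)x+4$. Thus
\begin{equation}\label{eq:ab}
\alpha^2=1-\tfrac13t^2+O(t^4),\qquad\beta^2=4+\tfrac43t^2+O(t^4).
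\end{equation}

\begin{thm}\label{thm:counter}
For all sufficiently small $t>0$ the following holds. If a filtration
satisfies $\sigma^{(\varepsilon)}(T_n)\to\sigma^{(\varepsilon)}(T)$ for
every $\varepsilon>0$, then some point of $(\alpha,\beta)$ is spurious.
\end{thm}

\begin{proof}
Suppose that, for some small $t$, there is a filtration with convergent
pseudospectra and no spurious point in $(\alpha,\beta)$. We will show
that it almost commutes with $N$ and with the spectral projections of
$D$. All $O$-terms refer to the operator norm, with constants
independent of $t$ and of the filtration.

As in \cite{HRS} and \cite{brown}, we work in the quotient algebra
\[
\mathcal B=\prod B(P_nH)\Big/\bigoplus B(P_nH),
\]
which we represent faithfully and unitally on a Hilbert space. Let
$\rho:B(H)\to\mathcal B$ send an operator to the class of its sequence
of sections, and put $y=\rho(T)$. The absence of spurious points means
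that
\begin{equation}\label{eq:nogap}
\sigma(y^*y)\cap(\alpha^2,\beta^2)=\emptyset.
\end{equation}

\smallskip
{\em Step 1: $y$ is triangular.}
If $\varepsilon<\nu(T-\lambda)$, then $\lambda$ lies outside
$\sigma^{(\varepsilon)}(T_n)$ for large $n$. Hence
$\|(y-\lambda)^{-1}\|\le\|(T-\lambda)^{-1}\|$ for
$\lambda\notin\sigma(T)$. Since $p(\lambda)(\lambda-T)^{-1}$ is a
polynomial, the function $p(\lambda)(\lambda-y)^{-1}$ has only removable
singularities. Integrating it over a large circle gives $p(y)=0$.

Let $d_1,d_2$ be $\pm2i$ and let $d_3,d_4,d_5$ be the cube roots of
unity. Define orthogonal projections $e_j$ by requiring that
$e_1+\dots+e_k$ project onto the kernel of $\prod_{j\le k}(y-d_j)$. They
sum to the identity, and
\begin{equation}\label{eq:triangular}
e_jye_j=d_je_j,\qquad e_jye_k=0\quad(j>k).
\end{equation}

\smallskip
{\em Step 2: the entries of $y$.}
Let $E_j$ be the spectral projection of $D$ for $d_j$. Note that
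$E_jNE_k=0$ unless $j\le2<k$. The map $\rho$ is unital and completely
positive, so by Stinespring's theorem $\rho(x)=J^*\pi(x)J$ for an
isometry $J$ and a unital representation $\pi$. We suppress $\pi$ from
the notation and put $J_j=Je_j$.

The points $d_j$ are the five vertices of a convex pentagon. Hence there
are $c>0$ and unimodular numbers $\omega_j$ with
$\operatorname{Re}\omega_j(d_j-d_k)\ge c$ for $k\ne j$. If $h$ is a unit
vector in the range of $J_j$, then $\langle Th,h\rangle=d_j$ by
\eqref{eq:triangular}. Using $E_jNE_j=0$, we get
\begin{align*}
c\|(I-E_j)h\|^2&\le\operatorname{Re}\omega_j\langle(d_j-D)h,h\rangle\\
&=t\operatorname{Re}\omega_j\langle Nh,h\rangle\le2t\|(I-E_j)h\|.
\end{align*}
Thus $(I-E_j)J_j=O(t)$. Put $e_+=e_1+e_2$ and $e_-=e_3+e_4+e_5$, and let
$w$ be the contraction $e_+\rho(N)e_-$. It follows that
\begin{equation}\label{eq:first}
\rho(E_j)=e_j+O(t),\qquad\rho(N)=w+O(t).
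\end{equation}

For $j\ne k$ put $K_{jk}=J_j^*E_jJ_k$. We have $J_j^*J_k=0$, and
$J_j^*E_lJ_k=O(t^2)$ when $l\ne j,k$. Expanding $I$ and $D-d_k$ in terms
of the $E_l$ therefore gives
\begin{gather*}
K_{jk}+K_{kj}^*=O(t^2),\\
e_jye_k=(d_j-d_k)K_{jk}+t\,e_j\rho(N)e_k+O(t^2).
\end{gather*}
For $j>k$, the second equation together with \eqref{eq:triangular} and
\eqref{eq:first} shows that $K_{jk}=O(t^2)$. The first equation extends
this to $j<k$. Writing $d=\sum d_je_j$, we conclude that
\begin{equation}\label{eq:y}
y=d+tw+z,\qquad z=O(t^2),\qquad e_jze_j=0\ \text{ for all }j.
\end{equation}

\smallskip
{\em Step 3: the gap forces $w$ to be almost a partial isometry.}
Put $b=d^*w$, so that $b=e_+be_-$ and $b^*b=4w^*w$. By \eqref{eq:y},
\[
y^*y=(4e_++e_-)+t(b+b^*)+t^2w^*w+a+O(t^3),
\]
where $a=d^*z+z^*d=O(t^2)$ and $e_jae_j=0$ for all $j$. Put
$m=tb+e_+ae_-$ and $\kappa=(m-m^*)/3$. Then $\kappa=O(t)$,
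\[
[\kappa,4e_++e_-]=-(m+m^*),\qquad
\tfrac12[\kappa,m+m^*]=\tfrac13(mm^*-m^*m).
\]
Expanding the unitary $\exp\kappa$ to second order, we obtain
\[
(\exp\kappa)\,y^*y\,(\exp\kappa)^*=B_+\oplus B_-+O(t^3),
\]
where the self-adjoint operators $B_\pm$ act on the ranges of $e_\pm$
and are given by
\[
B_+=4e_++e_+ae_++\tfrac13t^2d^*ww^*d,\qquad
B_-=e_-+e_-ae_--\tfrac13t^2w^*w.
\]
Their spectra lie within $O(t^3)$ of $\sigma(y^*y)$. They also lie
within $O(t^2)$ of $4$ and of $1$, respectively. For small $t$,
\eqref{eq:nogap} therefore implies
\[
B_+\ge(\beta^2-Ct^3)e_+,\qquad B_-\le(\alpha^2+Ct^3)e_-
\]
with an absolute constant $C$. Compress these inequalities by $e_j$ and
use \eqref{eq:ab}. The terms involving $a$ vanish, and we find
\[
e_j(e_+-ww^*)e_j=O(t)\quad(j\le2),\qquad
e_j(e_--w^*w)e_j=O(t)\quad(j\ge3).
\]
The operators in parentheses are positive, and the norm of a positive
operator matrix is at most the sum of the norms of its diagonal entries.
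Hence
\begin{equation}\label{eq:w}
ww^*=e_++O(t),\qquad w^*w=e_-+O(t).
\end{equation}

\smallskip
{\em Step 4: conclusion.}
Recall that $NN^*=E_1+E_2$ and $N^*N=E_3+E_4+E_5$. By \eqref{eq:first}
and \eqref{eq:w}, each $x\in\{E_1,\dots,E_5,N\}$ satisfies
\[
\rho(x^*x)-\rho(x)^*\rho(x)=O(t),\qquad
\rho(xx^*)-\rho(x)\rho(x)^*=O(t).
\]
The norms of these two elements are $\limsup\|(I-P_n)xP_n\|^2$ and
$\limsup\|P_nx(I-P_n)\|^2$. Thus $\limsup\|[P_n,x]\|=O(\sqrt t)$.

If the theorem were false, such filtrations would exist for a sequence
$t\to0$. Choosing a sufficiently late projection from each, we would
obtain finite rank projections which tend strongly to $I$ and
asymptotically commute with $E_1,\dots,E_5$ and $N$. They would then
asymptotically commute with the C$^*$-algebra generated by these
operators. That algebra contains $u\oplus u$ and $v\oplus v$, which
generate a unital copy of $C_r^*(G)$. This contradicts Theorem
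\ref{thm:rosenberg}.
\end{proof}

\begin{rem}
For this operator each requirement can be met separately. Theorem
\ref{thm:main} gives a basis with no spurious point in $(\alpha,\beta)$,
and \cite[Corollary 3.6]{PY} gives convergence of the pseudospectra
along any filtration implementing the quasitriangularity of $T$ or of
$T^*$. By Theorem \ref{thm:counter}, every filtration of the latter kind
has a spurious point in $(\alpha,\beta)$. So even for quasitriangular
operators, Theorem \ref{thm:main} cannot be obtained from the
filtrations used in \cite{PY}.
\end{rem}

\begin{rem}
Theorem \ref{thm:counter} does not exclude the possibility that every
operator has a filtration with $\sigma_2(T_n)\to\sigma_2(T)$. Our method
does not settle this. Different gaps lead to different corners $ESE$,
and Proposition \ref{prop:nest} treats one operator at a time.
\end{rem}

\begin{thebibliography}{12}

\bibitem{AFV} C.~Apostol, C.~Foia\c{s} and D.~Voiculescu, \emph{Some
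results on non-quasitriangular operators. IV}, Rev.\ Roumaine Math.\
Pures Appl.\ \textbf{18} (1973), 487--514.

\bibitem{berg} I.D. Berg, \emph{An extension of the Weyl--von Neumann
theorem to normal operators}, Trans.\ Amer.\ Math.\ Soc.\ \textbf{160}
(1971), 365--371.

\bibitem{brown} N.P. Brown, \emph{Quasidiagonality and the finite
section method}, Math.\ Comp.\ \textbf{76} (2007), 339--360;
arXiv:math/0312316.

\bibitem{HRS} R.~Hagen, S.~Roch and B.~Silbermann, \emph{C$^*$-algebras
and numerical analysis}, Marcel Dekker, New York, 2001.

\bibitem{halmos} P.R. Halmos, \emph{Quasitriangular operators}, Acta
Sci.\ Math.\ (Szeged) \textbf{29} (1968), 283--293.

\bibitem{hansen} A.C. Hansen, \emph{On the Solvability Complexity Index,
the $n$-pseudospectrum and approximations of spectra of operators},
J.\ Amer.\ Math.\ Soc.\ \textbf{24} (2011), 81--124.

\bibitem{HH} G.~Heinig and F.~Hellinger, \emph{The finite section method
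for Moore--Penrose inversion of Toeplitz operators}, Integral Equations
Operator Theory \textbf{19} (1994), 419--446.

\bibitem{herrero} D.A. Herrero, \emph{Compact perturbations of nest
algebras, index obstructions, and a problem of Arveson}, J.\ Funct.\
Anal.\ \textbf{55} (1984), 78--109.

\bibitem{herrero:book} D.A. Herrero, \emph{Approximation of Hilbert
space operators, Vol.\ I}, second edition, Longman, Harlow, 1989.

\bibitem{PY} A.~Pal and D.V. Yakubovich, \emph{Infinite-dimensional
features of matrices and pseudospectra}, J.\ Math.\ Anal.\ Appl.\
\textbf{447} (2017), 109--127; arXiv:1609.08325.

\bibitem{rosenberg} J.~Rosenberg, appendix to D.~Hadwin, \emph{Strongly
quasidiagonal C$^*$-algebras}, J.\ Operator Theory \textbf{18} (1987),
3--18.

\bibitem{sharg} E.~Shargorodsky, \emph{On the level sets of the
resolvent norm of a linear operator}, Bull.\ Lond.\ Math.\ Soc.\
\textbf{40} (2008), 493--504.

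\end{thebibliography}

\end{document}
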